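# LP$^{\rm MLN}$, P-log, and Two Stable Models per World

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Yang's translation of P-log into LP$^{\rm MLN}$ gives each possible world of nonzero probability one stable model, but after grounding it may contain exponentially many weights. This paper asks how many weights are needed when $k$ stable models may share the probability of a world. The answer depends on the arithmetic of the probabilities. Every consistent ground P-log program with rational probabilities, written in binary, has a polynomial-size disjunctive LP$^{\rm MLN}$ translation with exactly two stable models for each world of nonzero probability. The translation is constructible in randomized polynomial time, and it preserves both the distribution and the most probable worlds exactly. In contrast, for a Monty Hall style program with $n$ algebraically independent probabilities, the least number of weights is $\Theta(k2^{n/k})$, uniformly for $1\le k\le n$. For that program, polynomially many weights require $k=\Omega(n/\log n)$.

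## Introduction

LP$^{\rm MLN}$ (Lee and Wang 2016) attaches weights to the rules of an answer set program and computes the probability of a stable model by multiplying constants. P-log (Baral, Gelfond, and Rushton 2009) also subtracts. An outcome with no assigned probability receives a share of what the other outcomes leave over, and this *default probability* can change from one world to another.

Lee and Wang (2016) embedded a fragment of P-log without such dynamic defaults in LP$^{\rm MLN}$, and Balai and Gelfond (2016) gave a translation in the other direction. Lee and Yang (2017) embedded all of P-log. Their translation is one-to-one on worlds of nonzero probability, so it also reduces MAP inference, the search for a most probable world, to optimization with weak constraints. It is short as a schematic program, but one schema has the variable weight $\ln(x)$, where $x$ ranges over the leftover probabilities. There may be exponentially many of these. The P-log frontend of *plingo* (Hahn et al. 2022) treats them in the same way.

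Weights can be eliminated by giving each world many models (Chakraborty et al. 2015), but the number of models per world is then exponential in the length of the weights. This suggests a question that we have not found in the literature: *how many stable models per world does a small translation need?*

The first part of the paper shows that two suffice for consistent ground programs with rational probabilities. The translation has polynomial size and supports both marginal and MAP inference. It rests on an arithmetic result: there is a list of $L^{O(1)}$ rational numbers such that every positive integer up to $2^L$ is a sum of two products of sublists.

The second part shows that nothing similar holds for real probabilities. For a simple program with $n$ algebraically independent probabilities, we determine the tradeoff between stable models and weights up to an absolute constant factor. The lower bound allows arbitrary auxiliary atoms, arbitrary real weights and any finite number of hard formulas.

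## Preliminaries

### Review: LP$^{\rm MLN}$

We follow Lee and Yang (2017). A ground program $\Pi$ is a finite set of weighted formulas $w:F$. Such a formula is *soft* if $w$ is real and *hard* if $w$ is the infinite weight $\alpha$. The set ${\rm SM}[\Pi]$ consists of the interpretations that are stable models of the formulas they satisfy. The *probabilistic stable models* are the members of ${\rm SM}[\Pi]$ that satisfy the most hard formulas.

Let $w_1,\dots,w_m$ be the distinct soft weights and put $\gamma_i=\exp(w_i)$. A probabilistic stable model $I$ that satisfies $e_i$ formulas of weight $w_i$ has probability
$$P_\Pi(I)=\gamma_0\gamma_1^{e_1}\cdots\gamma_m^{e_m},\tag{1}$$
where $\gamma_0$ is a normalizing constant.

In the programs we construct, every soft formula is a constraint and the hard part has a stable model. The probabilistic stable models are then the stable models of the hard part (Lee and Yang 2017, Lemmas 3 and 4). When we measure size, a weight $\ln(r)$ with $r$ rational is specified by the fraction $r$ in binary.

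### Review: P-log

The possible worlds of a P-log program $\Pi$ are the stable models of an answer set program $\tau(\Pi)$. We use the definitions of Lee and Yang (2017), including their two uniqueness conditions on random selection rules and pr-atoms.

In a world $W$, the random selection rules determine which values of an attribute $c$ are *possible*, and the pr-atoms applied in $W$ assign probabilities to some of them. Suppose the assigned probabilities sum to $a$, and $d$ possible values have none. Then each of these $d$ values has the default probability $\max(0,(1-a)/d)$.

The unnormalized probability $\hat\mu_\Pi(W)$ is the product of the probabilities of the atoms $c=v$ that are both true and possible in $W$. The program is *consistent* if some world has $\hat\mu_\Pi(W)>0$, and normalizing then gives the distribution $\mu_\Pi$.

When the probabilities are rational, $|\Pi|$ denotes the length in bits of the ground program, with its signature listed and its probabilities written as fractions in binary.

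### Multiplicity

An LP$^{\rm MLN}$ program $\Pi'$ *represents* a consistent P-log program $\Pi$ *with multiplicity $k$* if there is a map $\phi$ from the probabilistic stable models of $\Pi'$ to the possible worlds of $\Pi$ such that every world $W$ has at most $k$ preimages and
$$\mu_\Pi(W)=\sum_{I:\ \phi(I)=W}P_{\Pi'}(I).$$
Our lower bounds allow any such map. In our constructions, $\phi$ is restriction to the signature of $\tau(\Pi)$. Theorem 3 of Lee and Yang (2017) gives a representation with multiplicity 1.

**Example 1.** A prize is hidden behind one of the doors $0,\dots,n$. Door 0 is always available, and each other door is available at random. Let $\vec p=(p_1,\dots,p_n)$ be *admissible*, meaning that its entries are positive and sum to less than 1. The program $\Pi_n(\vec p)$ is
$$\begin{array}{ll}
\mathit{Avail}(0).\\
\mathit{random}(\mathit{Avail}(i)). & (1\le i\le n)\\
\mathit{random}(\mathit{Prize}:\{x:\mathit{Avail}(x)\}).\\
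\mathit{pr}(\mathit{Prize}=i\mid \mathit{Avail}(i))=p_i. & (1\le i\le n)
\end{array}$$
A world is a pair $(S,v)$, where $S\subseteq\{1,\dots,n\}$ lists the other available doors and $v\in S\cup\{0\}$ is the value of *Prize*. Its probability is $2^{-n}p_v$ if $v\ne0$, and $2^{-n}\ell_S$ if $v=0$, where
$$\ell_S=1-\sum_{i\in S}p_i .$$

An elementary observation shows that multiplicity 1 can be expensive. If $p_i=2^{-i}$, the numbers $2^n\ell_S$ are $1,2,\dots,2^n$. By (1), the group generated by $\gamma_1,\dots,\gamma_m$ must then contain every prime up to $2^n$. So $m$ is at least the number of these primes.

## Turning P-log into LP$^{\rm MLN}$ with Two Stable Models per World

### Universal Weights

**Example 1 Continued.** For $n=4$ and $p_i=2^{-i}$, multiplicity 1 requires six distinct weights. With multiplicity 2, the weights $\ln 2$ and $\ln 3$ suffice. Indeed, each integer up to 16 that is not of the form $2^a3^b$ is a sum of two such numbers:
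$$5=4+1,\quad 7=6+1,\quad 10=9+1,\quad 11=9+2,\quad 13=12+1,\quad 14=12+2,\quad 15=12+3 .$$

For a list $r_1,\dots,r_s$ of positive rationals and $\vec x\in\{0,1\}^s$, write $r(\vec x)=\prod_i r_i^{x_i}$. A pair $(\vec x,\vec y)$ *splits* a number $N$ if
$$N=r(\vec x)+r(\vec y)\qquad\text{and}\qquad r(\vec y)<\tfrac12 .$$
The list is *$L$-universal* if every integer $1\le N\le 2^L$ is split by some pair. The inequality will be used for MAP inference.

**Proposition 1.** *There is a randomized algorithm that, given $L\geq 1$, runs in time polynomial in $L$ and outputs an $L$-universal list with probability at least $1-2^{-L}$.*

Related results concern sums of integers with small prime factors. Balog (1989) and Jain (2026) represent every large $N$ as a sum of two such integers, but at least one summand is allowed prime factors as large as a fixed power of $N$. Harper (2016) counts the solutions of $a+b=c$ in integers with polylogarithmic prime factors. Proposition 1 does not improve these theorems, since it permits fractions and chooses its own factors. With that freedom it covers every $N\le 2^L$ using only $L^{O(1)}$ factors.

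The proof solves a linear equation with random coefficients in products of primes, and then adds the coefficients to the list. Absorbing coefficients in this way is an idea of Erdős, Stewart, and Tijdeman (1988), also used by Konyagin and Soundararajan (2007). Averaging over coefficients is familiar from work on random equations (Brüdern and Dietmann 2014).

### The Translation

Let $\Pi$ be a consistent ground P-log program with rational probabilities, and let $\delta$ be the product of their denominators. Put
$$N(W)=(\delta\cdot|\Pi|!)^{|\Pi|}\,\hat\mu_\Pi(W),\qquad L=|\Pi|^3 .$$
The number $\hat\mu_\Pi(W)$ has at most $|\Pi|$ factors. Each lies in $[0,1]$ and has a denominator dividing $\delta\cdot|\Pi|!$. Hence $N(W)$ is an integer between $0$ and $2^L$, and it is computable from $\Pi$ and $W$ in polynomial time.

Fix an $L$-universal list $r_1,\dots,r_s$ of size polynomial in $L$. The program ${\rm plog2lpmln}_2(\Pi)$ consists of $\tau(\Pi)$ and the three groups of rules below. All rules except (2) are hard.

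**Choosing a Pair:** For $1\le i\le s$, include the choice rules $\{X_i\}^{\rm ch}$ and $\{Y_i\}^{\rm ch}$, which encode a pair $(\vec x,\vec y)$. Also include $\{\mathit{Heavy}\}^{\rm ch}$.

**Keeping the First Pair That Splits:** Take a polynomial-size Boolean circuit $C(W,\vec x,\vec y,\vec z)$, where $\vec z\in\{0,1\}^{2s}$ encodes a second pair. For a possible world $W$, the circuit is true iff

- $(\vec x,\vec y)$ splits $N(W)$, and
- $\vec z$ is not a lexicographically earlier pair that splits $N(W)$.

We may assume that only inputs are negated. Write the inputs $z_j$ and $\neg z_j$ as new atoms $Z_j$ and $\bar Z_j$. Write the other inputs as atoms or their default negations. Give each gate a new atom, and call the output gate *OK*. Include
$$\begin{array}{ll}
Z_j\,;\,\bar Z_j & (1\le j\le 2s)\\
g\leftarrow a,b & \text{for each gate } g=a\wedge b\\
g\leftarrow a\qquad g\leftarrow b & \text{for each gate } g=a\vee b\\
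A\leftarrow \mathit{OK} & \text{for each atom } A \text{ introduced in this group}\\
\bot\leftarrow \mathit{not}\ \mathit{OK}.
\end{array}$$
This is the saturation technique of Eiter and Gottlob (1995). It tests whether $C$ holds for all $\vec z$.

**Weights:** For $1\le i\le s$, include
$$\mathit{Use}_i\leftarrow X_i,\mathit{Heavy}\qquad\qquad \mathit{Use}_i\leftarrow Y_i,\mathit{not}\ \mathit{Heavy}$$
$$\ln(r_i):\ \ \bot\leftarrow \mathit{not}\ \mathit{Use}_i .\tag{2}$$

**Theorem 1.** *Let $\Pi$ be a consistent ground P-log program with rational probabilities, and let $\Pi'={\rm plog2lpmln}_2(\Pi)$.*

*(a) Every world $W$ with $\mu_\Pi(W)>0$ extends to exactly two probabilistic stable models of $\Pi'$, one model $W^+$ containing Heavy and one model $W^-$ without it. There are no others, and $P_{\Pi'}(W^+)+P_{\Pi'}(W^-)=\mu_\Pi(W)$.*

*(b) The map $W\mapsto W^+$ is a bijection from the most probable worlds of $\Pi$ onto the most probable stable models of $\Pi'$.*

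*(c) The size of $\Pi'$ is polynomial in $|\Pi|$. Such a program can be constructed in randomized polynomial time with error probability at most $2^{-|\Pi|}$.*

By Example 1, two is the least multiplicity for which polynomial size is possible. Note also that the same soft rules (2) serve all P-log programs of a given size.

Theorem 1 of Lee and Yang (2017) identifies the most probable stable models of $\Pi'$ with the optimal stable models of a program ${\rm lpmln2wc}(\Pi')$ with real-weighted weak constraints. Together with (b), this gives the following.

**Corollary 1.** *For $\Pi$ as in Theorem 1, restriction is a bijection from the optimal stable models of ${\rm lpmln2wc}({\rm plog2lpmln}_2(\Pi))$ onto the most probable worlds of $\Pi$.*

## Trading Stable Models for Weights

P-log allows real probabilities, and so does Lee and Yang's translation. We now study this case on the program of Example 1.

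### A Translation by Blocks

Let $1\le k\le n$ and $p_0=1-\sum_{i\ge1}p_i$. Partition $\{1,\dots,n\}$ into blocks $B_1,\dots,B_k$ of size at most $\lceil n/k\rceil$. For $T\subseteq B_j$, put
$$q_{j,T}=\frac{p_0}{k}+\sum_{i\in B_j\setminus T}p_i>0 .$$
Let $F_{j,T}$ be the conjunction saying that a new atom $\mathit{Part}(j)$ holds and that $T$ is the set of available doors in $B_j$. To the hard rules $\tau(\Pi_n(\vec p))$ add
$$\begin{array}{rll}
\alpha:& \mathit{Part}(1);\dots;\mathit{Part}(k)\leftarrow \mathit{Prize}=0\\
\ln(q_{j,T}):& \bot\leftarrow \mathit{not}\ F_{j,T} & (1\le j\le k,\ T\subseteq B_j)\\
\ln(p_i):& \bot\leftarrow \mathit{not}\ \mathit{Prize}=i & (1\le i\le n).
\end{array}\tag{3}$$
Each stable model with $\mathit{Prize}=0$ accounts for the probability left over by one block.

### Optimality

One might hope to improve on (3) by a better choice of weights, as in Theorem 1. For generic probabilities, the next proposition limits the gain to a constant factor.

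**Proposition 2.** *Let $1\le k\le n$, let $p_1,\dots,p_n\in\mathbb R$ be algebraically independent over $\mathbb Q$, and let $\gamma_0,\dots,\gamma_m$ be nonzero reals. Suppose that every $\ell_S$ is a sum of at most $k$ numbers $\gamma_0\gamma_1^{e_1}\cdots\gamma_m^{e_m}$ with integer exponents. Then*
$$2^n\le\sum_{r=1}^k2^{r-1}\binom{m+1}{r},\qquad\text{and consequently}\qquad m\ge \tfrac16k2^{n/k}-1 .$$

Earlier results show that multiplicative groups of small rank cannot contain large difference sets or sumsets (Roche-Newton and Zhelezov 2014; Alon and Solymosi 2021). They rely on bounds for the number of solutions of unit equations, which are exponential in the rank (see Evertse, Schlickewei, and Schmidt 2002). Our proof instead uses exterior products and valuations of the kind studied by Abhyankar (1956).

**Theorem 2.** *Let $1\le k\le n$ and let $\vec p$ be admissible.*

*(a) $\Pi_n(\vec p)$ has a representation with multiplicity $k$ and at most $3k2^{n/k}$ ground soft formulas.*

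*(b) If $p_1,\dots,p_n$ are algebraically independent over $\mathbb Q$, every representation of $\Pi_n(\vec p)$ with multiplicity $k$ has at least $\frac16k2^{n/k}-1$ distinct soft weights.*

For algebraically independent probabilities, multiplicity 2 therefore costs $\Theta(2^{n/2})$ weights. Polynomially many weights suffice exactly when $k=\Omega(n/\log n)$.

The lower bound also has a consequence for rational probabilities.

**Corollary 2.** *For each $n$ there is a nonzero polynomial $Q_n$ with rational coefficients that has the following property. If $\vec p$ is admissible, $Q_n(\vec p)\neq0$ and $1\le k\le n$, then every representation of $\Pi_n(\vec p)$ with multiplicity $k$ has at least $\frac16k2^{n/k}-1$ ground soft formulas. In particular, this holds for some rational $\vec p$.*

So the number of soft rules in Theorem 1 cannot be bounded by a polynomial in the numbers of atoms and rules alone. It has to depend on the number of digits in the probabilities.

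## Conclusion

With rational probabilities, a second stable model per world removes the exponential cost of representing P-log in LP$^{\rm MLN}$, while keeping marginal and MAP inference exact. With algebraically independent probabilities, a second stable model only reduces the number of weights for Example 1 to about its square root.

Theorem 1 is a result about expressive power, and its polynomial is far too large for practical use. We do not know whether the construction can be made deterministic, or whether saturation can be replaced by normal rules.

# Appendix

The appendix proves Proposition 1, Theorem 1, Proposition 2, Theorem 2 and Corollary 2, in that order. Notation introduced in a section is local to it.

## Proof of Proposition 1

We may assume that $L$ exceeds a suitable constant, since a list for a larger $L$ also serves a smaller one. We write $a\ll b$ for $a\le Cb$, and $a\lesssim b$ for $a\le L^Cb$, where $C$ is absolute. A starred sum runs over primitive Dirichlet characters, including the trivial character modulo 1. We use the prime number theorem with its classical error term, and the following inequality.

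**Large Sieve** (Gallagher 1970). *For $U\ge1$ and finitely many complex numbers $c_n$ with $n\geq 1$,*
$$\sum_{d\le U}\ \sum_{\chi\bmod d}^{*}\ \int_{-U}^{U}\Big|\sum_nc_n\chi(n)n^{i\theta}\Big|^2d\theta\ \ll\ \sum_n(U^3+n)|c_n|^2 .$$

### Parameters

Put
$$K=L^3,\qquad y=K^{72},\qquad B=2^{L+4},\qquad Y=B^{12}.$$
Cut $(y,2y]$ into $K$ equal intervals, and let $(z,z+y/K]$ be one containing the most primes. Let $\mathcal P$ be the set of these primes, and let $\mathcal Q$ be the set of primes in $(Y,Y+Y/L]$. The two sets are disjoint. We have $|\mathcal P|\gg y/(K\ln y)$ and $|\mathcal Q|\gg Y/L^2$. So, with $\kappa=K/|\mathcal P|$,
$$8y\kappa\le K^3=y^{1/24},\qquad |\mathcal Q|\ge Y/K.\tag{4}$$

Put $X=z^K$. Then $y^K\le X\le(2y)^K$, and $Y^L=X^{o(1)}$ as $L\to\infty$. A product of $K$ members of $\mathcal P$ lies in $(X,eX]$, and a product of $l\le L$ members of $\mathcal Q$ lies in $[Y^l,eY^l]$. A product of $r\le K$ independent uniform members of $\mathcal P$ takes each value with probability at most $r!/|\mathcal P|^r\le\kappa^r$.

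For $0\le l\le L$, let $A_l$ be a product of $K$ uniform members of $\mathcal P$ and $l$ uniform members of $\mathcal Q$, all independent. For independent copies $A,A'$ of $A_l$, define the collision probability
$$C_l(q,T)=\Pr\big[\,q\mid A-A'\ \text{ and }\ |\ln(A/A')|\le12/T\,\big].$$
Lemmas 1–3 bound these probabilities on average over $q$. Lemma 4 uses the bound to solve the equation we need.

### Collision Probabilities

Let $f(\chi,\theta)$ and $\tilde f(\chi,\theta)$ be the averages of $\chi(p)p^{i\theta}$ over $\mathcal P$ and over $\mathcal Q$, respectively. Define
$$\Phi_0=\min(1,|f|+\kappa)^K,\qquad \Phi_l=\Phi_0\cdot\big(|\tilde f|^2+Y^{-1/2}\big)\quad(l\ge1),$$
$$E_l(d,T)=\sum_{\chi\bmod d}^{*}\ \int_{-T}^T\Phi_l(\chi,\theta)\,d\theta .$$
Let $\beta_0=1$, and let $\beta_l=B$ for $l\ge1$.

**Lemma 1.** *If $U\ge1$ and $\beta_lU\le y^{K/7}$, then $\sum_{d\le\beta_lU}E_l(d,\beta_lU)\lesssim U^{1/4}$.*

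**Proof.** First let $l=0$. We use the standard device of applying the large sieve to a power of $f$. Let $r$ be the least positive integer with $y^r\ge U^3$. Then $2r\le K$ and $y^r\le yU^3$, and
$$\Phi_0\le4^r\big(|f|^{2r}+\kappa^{2r}\big).$$
We can write $f^r=\sum_nc_n\chi(n)n^{i\theta}$ with $n\le(2y)^r$ and $\sum_n c_n^2\le\kappa^r$. The large sieve and (4) give
$$\sum_{d\le U}E_0(d,U)\ll4^r\big((2y\kappa)^r+U^3\kappa^{2r}\big)\ll(8y\kappa)^r\le y^{r/24}\le K^3U^{1/8}.\tag{5}$$

Now let $l\ge1$. If $U\ge B$, then $\Phi_l\le2\Phi_0$ and (5) bound the sum by $\lesssim(BU)^{1/8}\le U^{1/4}$. If $U<B$, use $\Phi_0\le1$ and apply the large sieve to $\tilde f$ with parameter $B^2$. The sum is then
$$\ll (B^6+Y)/|\mathcal Q|+B^6Y^{-1/2}\lesssim1.\qquad\blacksquare$$

**Lemma 2.** *If $1\le q\le y^{K/2}$ and $T\ge1$, then $qT\,C_l(q,T)\lesssim\sum_{d\mid q}E_l(d,T)$.*

**Proof.** Suppose $q\mid A-A'$. Then $\gcd(A,q)=\gcd(A',q)$. Call this number $c$. The numbers $A/c$ and $A'/c$ are congruent units modulo $q/c$.

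Fix $c$. Suppose it has $j_1$ prime factors in $\mathcal P$ and $j_2\le l$ in $\mathcal Q$, counted with multiplicity. Since $c\le q$, we have $j_1\le K/2$. Let $A^{(c)}$ be the random product with $K-j_1$ factors from $\mathcal P$ and $l-j_2$ from $\mathcal Q$. A union bound over the positions of the factors of $c$ gives, for every $n$,
$$\Pr[A=cn]\le\nu(c)\Pr[A^{(c)}=n],\qquad\text{where }\ \nu(c)=\kappa^{j_1}(L/|\mathcal Q|)^{j_2}.$$

The Fejér kernel $T^{-1}\int\max(0,1-12|\theta|/T)e^{i\theta x}d\theta$ is nonnegative, and it is $\gg1$ for $|x|\le12/T$. Combining it with the orthogonality of characters, we find that $c$ contributes
$$\ll\frac{\nu(c)^2}{\varphi(q/c)\,T}\sum_{\chi\bmod q/c}\ \int_{-T}^T|f|^{2(K-j_1)}|\tilde f|^{2(l-j_2)}d\theta\tag{6}$$
to $C_l(q,T)$. Here $\varphi$ is Euler's function, and $\varphi(q/c)\gtrsim q/c$.

Let $\chi^*$ be the primitive character that induces $\chi$. Its modulus divides $q$. At most $K$ primes of $\mathcal P\cup\mathcal Q$ divide $q$. So replacing $\chi$ by $\chi^*$ changes $f$ by at most $\kappa$, and changes $\tilde f$ by at most $K/|\mathcal Q|\le Y^{-1/4}$.

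If $j_2=0$, the integrand in (6) is therefore at most $2\Phi_l(\chi^*,\theta)$. If $j_2\ge1$, it is at most $\Phi_0(\chi^*,\theta)\le Y^{1/2}\Phi_l(\chi^*,\theta)$. Hence
$$qT\,C_l(q,T)\lesssim\Big(\sum_c c\,\nu(c)^2\,Y^{j_2/2}\Big)\sum_{d\mid q}E_l(d,T).$$
The sum over $c$ is bounded by a product of at most $K$ geometric series, one for each prime of $\mathcal P\cup\mathcal Q$ dividing $q$. Each has ratio at most $2y\kappa^2$ or $2Y^{3/2}L^2/|\mathcal Q|^2$. By (4), both quantities are at most $1/K$, so the product is $O(1)$. $\blacksquare$

**Lemma 3.** *Let $N$ be an integer with $1\le N\le\beta_l$, and let $1\le V,T\le2X^{1/8}$. Then*
$$\sum_{m\le V}\big(mN\beta_lT\;C_l(mN,\beta_lT)\big)^2\lesssim VT^{1/2}.$$

**Proof.** The number of $m\le V$ with $d\mid mN$ is at most $V\gcd(d,N)/d\le V\min(1,\beta_l/d)$. By Lemma 2 and Minkowski's inequality, the square root of the left side is
$$\lesssim V^{1/2}\sum_{d\le\beta_lV}\min(1,\beta_l/d)^{1/2}E_l(d,\beta_lT).$$
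Split this sum into the range $d\le\beta_l$, indexed by $D=1$, and the ranges $\beta_lD/2<d\le\beta_lD$ for $D=2,4,\dots$ with $D<2V$. In each range apply Lemma 1 with $U=\max(D,T)$. This is allowed because $\beta_lU\le X^{1/8+o(1)}\le y^{K/7}$. The sum is then $\lesssim\sum_DD^{-1/2}(DT)^{1/4}\ll T^{1/4}$. $\blacksquare$

### One Random Trial

Put $G=\lceil X^{7/8}\rceil$ and $H=GY^L/B$. A *trial* makes the following independent choices:

- a table with $L$ rows and $K^3$ columns, whose entries are independent uniform members of $\mathcal Q$;
- uniform integers $g\in(G,2G]$ and $h\in(H,2H]$;
- a uniform integer $t\in[1,2^i]$, where $i$ is itself uniform in $\{0,\dots,\lceil\log_2(16BHX)\rceil\}$.

A *selection* $\sigma$ picks one position in each row, and $\rho_\sigma$ is the product of the entries picked. The trial *succeeds for $N$* if
$$g\rho_\sigma a+hb=Nt\tag{7}$$
for some selection $\sigma$ and some $a,b$, each a product of $K$ members of $\mathcal P$.

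**Lemma 4.** *If $1\le N\le2^L$ and $N$ has no prime factor in $\mathcal P$, then a trial succeeds for $N$ with probability $\gtrsim1$.*

**Proof.** Consider triples $(g,h,t)$ of positive integers with $g\in(G,2G]$ and with $h\in(H,2H]$ prime. Given the table, let $R(g,h,t)$ be the probability of (7) when $\sigma$ is uniform and $a,b$ are copies of $A_0$, all independent. If $R(g,h,t)>0$, then
$$Nt\le(2e^2B+2e)HX\le16BHX.\tag{8}$$

*First moment.* The number $\rho_\sigma a$ is coprime to $N$. So for each $\sigma,a,b,h$, at least $\lfloor G/N\rfloor$ values of $g$ make the left side of (7) divisible by $N$. There are $\gtrsim H$ primes $h$. Thus, for every table,
$$\sum R\gtrsim GH/N.\tag{9}$$

*Second moment.* We claim that, on average over the table,
$$\mathbb E\sum R^2\lesssim\frac{G}{XNB}.\tag{10}$$
The left side is the expected number of triples that satisfy (7) for two independent choices $(\sigma,a,b)$ and $(\sigma',a',b')$.

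If $b=b'$, such a triple can exist only when $\rho_\sigma a=\rho_{\sigma'}a'$, which forces $a=a'$. By (4), this case contributes at most $GH\kappa^{2K}\le GHX^{-2+1/12}$. This is within (10), because $HNB=X^{7/8+o(1)}\le X^{11/12}$.

For the case $b\ne b'$, fix $\sigma,\sigma'$ and suppose they agree in exactly $j$ rows. Put $l=L-j$, and let $D$ be the product of the $j$ entries picked by both. Write $\rho_\sigma a=DA$ and $\rho_{\sigma'}a'=DA'$. Then $D,A,A',b,b'$ are independent, and $A,A'$ are copies of $A_l$. Subtracting the two equations gives
$$gD\,(A-A')=h\,(b'-b).$$
The prime $h$ exceeds $g$ and every member of $\mathcal Q$, so it is coprime to $gD$. With $m=\gcd(A-A',b-b')$, it follows that
$$A-A'=\pm mh,\qquad b'-b=\pm m\,gD,\qquad Ab'-A'b=\pm m(gDA+hb)=\pm mNt,\tag{11}$$
with the same sign throughout.

So there is at most one triple, and there is none unless $D$ divides $|b-b'|/m$. This number is at most $2X$, so it has at most $K$ prime factors in $\mathcal Q$. Given $A,A',b,b'$, the probability that $D$ divides it is at most
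$$(K/|\mathcal Q|)^j\le(K^2/Y)^j.\tag{12}$$

Next we extract from (11) conditions on $A,A',b,b'$ alone. Put $M=X/(GY^j)$, so that $1\le M\le X^{1/8}$. The sizes of $g,h,D$ give
$$m\le2M,\qquad|\ln(b/b')|\le 6m/M,\qquad|\ln(A/A')|\le2m/(BM).$$
Choose $T\in\{1,2,4,\dots\}$ with $M/T<m\le2M/T$. Then the following event $\mathcal E_m$ occurs:

1. $m\mid b-b'$ and $|\ln(b/b')|\le12/T$;
2. $m\mid A-A'$, $\ mN\mid Ab'-A'b$, and $|\ln(A/A')|\le12/(BT)$.

Condition 1 has probability $C_0(m,T)$. To bound condition 2, fix $b,b'$ and cut the real line into intervals of length $12/(BT)$. Let $\xi$ be the joint distribution of $A\bmod m$, of $Ab'\bmod mN$, and of the interval containing $\ln A$. Define $\xi'$ in the same way from $A'$ and $A'b$. Condition 2 requires equal residues and equal or adjacent intervals. By the Cauchy–Schwarz inequality, its probability is at most $3\|\xi\|_2\|\xi'\|_2$.

Two values of $A$ with the same two residues are congruent modulo $mN$, because $b'$ is coprime to $N$. Hence $\|\xi\|_2^2\le C_l(mN,BT)$, and likewise for $\xi'$. Therefore
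$$\Pr[\mathcal E_m]\le3\,C_0(m,T)\,C_l(mN,BT).$$

Suppose $l\ge1$. Use $mT>M$ and the Cauchy–Schwarz inequality. Then apply Lemma 3 with $V=2M/T$ to each factor, taking $N=1$ for the first. This gives
$$\sum_{M/T<m\le2M/T}\Pr[\mathcal E_m]\lesssim\frac{VT^{1/2}}{M^2NB}\ll\frac1{MNB\,T^{1/2}} .$$
Summing over $T$, we obtain
$$\sum_{m\le2M}\Pr[\mathcal E_m]\lesssim\frac1{MNB}=\frac{GY^j}{XNB}.\tag{13}$$
If $l=0$, use $C_0(mN,BT)\le C_0(m,T)$ instead. The same computation gives the bound $\lesssim 1/M$, which exceeds (13) by a factor of at most $B^2$.

The selections agree in exactly $j$ rows with probability at most $\binom LjK^{-3j}$. By (12) and (13), the case $b\neq b'$ contributes
$$\lesssim\frac G{XNB}\Big(\sum_{j<L}\binom LjK^{-j}+B^2K^{-L}\Big)\ll\frac G{XNB}.$$
This proves (10).

*Conclusion.* By Markov's inequality, at least half of the tables satisfy $\sum R^2\lesssim G/(XNB)$. For each of these, (9) shows that the number of triples with $R>0$ is at least
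$$\frac{(\sum R)^2}{\sum R^2}\gtrsim GH\cdot\frac{BHX}N .$$
By (8), the trial chooses each such triple with probability $\gtrsim\frac1{GH}\cdot\frac N{BHX}$. $\blacksquare$

### The List

Let $L^{-C}$ be the lower bound in Lemma 4, with $C$ an integer, and run $2L^{C+1}$ independent trials. Except with probability $2^Le^{-2L}\le2^{-L-1}$, every $N$ covered by the lemma has a successful trial. Output $K+L$ copies of each member of $\mathcal P$, together with the table entries and the numbers $g$, $h$ and $1/t$ of every trial.

Let $1\le N\le2^L$. Write $N=N_0N_1$, where $N_0$ is a product of at most $L$ members of $\mathcal P$ and $N_1$ has no prime factor in $\mathcal P$. A trial that succeeds for $N_1$ gives $N=u+v$, where
$$u=N_0\,g\rho_\sigma a/t,\qquad v=N_0\,hb/t .$$
Both are products of sublists of the output. Moreover,
$$\frac vu\le\frac{2eHX}{GY^LX}=\frac{2e}B,\qquad\text{so}\qquad v\le \frac{2eN}B\le \frac e8<\frac12 .$$

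The list has $L^{O(1)}$ entries, each of $L^{O(1)}$ bits. The set $\mathcal P$ is found by sieving up to $2y=L^{O(1)}$. The random choices are made by rejection sampling, with a polynomial-time primality test for $\mathcal Q$. Stopping the sampling after polynomially many steps adds at most $2^{-L-1}$ to the error probability. $\blacksquare$

## Proof of Theorem 1

Each group of hard rules defines only the atoms it introduces, and mentions no atoms of later groups. By the splitting theorem (Ferraris et al. 2009), we can compute the stable models of the hard part one group at a time. The stable models of $\tau(\Pi)$ with the choice rules consist of a possible world $W$, any pair $(\vec x,\vec y)$, and either value of *Heavy*. Fix one of them.

Apart from its constraint, the second group now reduces to a disjunctive program without negation, whose stable models are its minimal models. The set $\mathcal A$ of all atoms introduced in this group is a model, and it is the only model containing *OK*. There are two cases.

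- Suppose $C$ is false at some $\vec z$. The atoms encoding $\vec z$, together with the gates true at $\vec z$, form a model without *OK*. So $\mathcal A$ is not minimal, and no stable model satisfies the constraint.
- Suppose $C$ is true at every $\vec z$. Any model contains the atoms encoding some $\vec z$. By induction over the circuit, it contains all gates true at $\vec z$, including *OK*. So $\mathcal A$ is the only model.

Thus there is exactly one extension if $(\vec x,\vec y)$ is the first pair that splits $N(W)$, and none otherwise. Since the list is $L$-universal and its entries are positive, such a pair exists iff $N(W)>0$. The third group then determines the atoms $\mathit{Use}_i$ uniquely.

The stable models of the hard part are therefore $W^+$ and $W^-$ for the worlds $W$ of nonzero probability. There is at least one such world, because $\Pi$ is consistent. Hence these are the probabilistic stable models of $\Pi'$.

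The soft rules give $W^+$ the unnormalized weight $r(\vec x)$, and give $W^-$ the unnormalized weight $r(\vec y)$. The sum is $N(W)$, which is proportional to $\mu_\Pi(W)$. This proves (a).

The weight of $W^-$ is less than $1/2$. The weight of $W^+$ lies strictly between $N(W)-1/2$ and $N(W)$, so it exceeds $1/2$. It depends only on the integer $N(W)$, because the first splitting pair does, and it increases strictly with $N(W)$. This proves (b).

Part (c) follows from Proposition 1, since $\tau(\Pi)$ and the circuit $C$ are constructible in polynomial time. $\blacksquare$

## Proof of Proposition 2

Valuations here take values in arbitrary ordered abelian groups. We use four standard facts.

- A valuation extends to every extension field.
- A local subring of a field is dominated by a valuation ring of that field.
- No other local subring of a field dominates a valuation ring of that field.
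- An algebraic extension of valued fields induces an algebraic extension of residue fields.

We also use the following result.

**Fibre Dimension** (Stacks Project, Tag 00QK). *Let $O$ be a valuation ring with maximal ideal $\mathfrak m$ and fraction field $E$. Let $R\supseteq O$ be a domain that is finitely generated as an $O$-algebra. If $R/\mathfrak mR\ne0$, then $\dim(R/\mathfrak mR)=\dim(R\otimes_OE)$.*

### Homogenization

Let $K_0=\mathbb Q(p_1,\dots,p_n,\gamma_0,\dots,\gamma_m)$. Extend $p_1,\dots,p_n$ to a transcendence basis of $K_0$, and let $F$ be the field generated over $\mathbb Q$ by the added elements. Take a new indeterminate $t$ and put
$$K=K_0(t),\qquad x_0=t,\qquad x_i=tp_i\quad(1\le i\le n).$$
Then $x_0,\dots,x_n$ is a transcendence basis of $K$ over $F$.

For each $S$, fix an expression of
$$\lambda_S=t\ell_S=x_0-\sum_{i\in S}x_i$$
as a sum of at most $k$ terms $t\gamma_0\gamma_1^{e_1}\cdots\gamma_m^{e_m}$. Among these terms, choose a maximal subset $U_1,\dots,U_r$ that is algebraically independent over $F$. Call them the *basic terms* of $S$, and call $r$ the *rank* of $S$. Every term is transcendental over $F$, so $1\le r\le k$. By maximality, $\lambda_S$ is algebraic over $E_S=F(U_1,\dots,U_r)$.

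A valuation $w$ of $K$ *detects* $S$ if it is trivial on $F$ and the values $w(U_1),\dots,w(U_r)$ are linearly independent over $\mathbb Z$. In that case distinct monomials in the basic terms have distinct values. The residue field of $w$ on $E_S$ is therefore $F$.

**Lemma 5.** *Every set $S$ of rank $r$ is detected by a valuation that detects at most $2^{r-1}$ sets in all.*

**Proof.** We first find a valuation that detects $S$ and is positive on every $x_i$. The ratios $U_2/U_1,\dots,U_r/U_1$ lie in $K_0$ and are algebraically independent over $F$. Give them independent values by a monomial valuation that is trivial on $F$, and extend it to a valuation $w_0$ of $K_0$.

For a nonzero polynomial in $K_0[t]$ with lowest term $at^i$, define $w'$ to be $(i,w_0(a))$, ordered lexicographically. This defines a valuation $w'$ of $K$. The first coordinate of $w'$ is $1$ on $U_1$ and on each $x_i$, and it is $0$ on the ratios. So $w'$ detects $S$, and $w'(x_i)>0$ for all $i$.

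We now change the valuation outside $E_S$ so that the residues of the $x_i$ satisfy few relations. Let $O$ be the valuation ring of $w'$ in $E_S$ and let $\mathfrak m$ be its maximal ideal, so that $O/\mathfrak m=F$. Put $R=O[x_0,\dots,x_n]$. This ring lies in the valuation ring of $w'$, so $\mathfrak mR\ne R$.

The ring $R\otimes_OE_S=E_S[x_0,\dots,x_n]$ has dimension $n+1-r$, which is its transcendence degree over $E_S$. By the fibre dimension theorem, there is a prime $\mathfrak p\supseteq\mathfrak mR$ such that
$$R/\mathfrak p=F[\bar x_0,\dots,\bar x_n]\quad\text{has transcendence degree } n+1-r\text{ over }F.\tag{14}$$

Let $w$ be a valuation of $K$ whose ring dominates $R_{\mathfrak p}$. Its ring in $E_S$ dominates $O$, and so equals $O$. Hence $w$ detects $S$. Also, $R/\mathfrak p$ embeds in the residue field of $w$.

Suppose $w$ detects a set $T$. The element $\lambda_T\in R$ is algebraic over $E_T$, and the residue field of $w$ on $E_T$ is $F$. So the residue $\bar x_0-\sum_{i\in T}\bar x_i$ is algebraic over $F$.

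The vectors $\vec c\in\mathbb Q^{n+1}$ for which $\sum_ic_i\bar x_i$ is algebraic over $F$ form a subspace. By (14), its dimension is at most $r$. Its vectors with $c_0=1$ form an affine space of dimension at most $r-1$, so they are determined by some set of at most $r-1$ coordinates. At most $2^{r-1}$ of them have $c_1,\dots,c_n\in\{0,-1\}$. Hence there are at most $2^{r-1}$ sets $T$. $\blacksquare$

### Counting

To a term $t\gamma_0\gamma_1^{e_1}\cdots\gamma_m^{e_m}$ in the fixed expressions, attach the vector $(1,e_1,\dots,e_m)\in\mathbb Q^{m+1}$. For $S$ of rank $r$, let $\eta_S\in\bigwedge^r\mathbb Q^{m+1}$ be the exterior product of the vectors of its basic terms.

A valuation $w$ that is trivial on $F$ and has value group $\Gamma$ gives a linear map
$$w_*:\mathbb Q^{m+1}\to\Gamma\otimes\mathbb Q,\qquad (e_0,\dots,e_m)\mapsto e_0\,w(t\gamma_0)+\sum_{i\ge1}e_i\,w(\gamma_i).$$
It detects $S$ iff $(\bigwedge^rw_*)(\eta_S)\ne0$.

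Suppose that $n_r$ sets have rank $r$. Pick one of them, $S_1$, and take $w_1$ from Lemma 5. Discard all sets that $w_1$ detects, and repeat until no set of rank $r$ is left. This produces $S_1,\dots,S_q$ with $q\ge n_r/2^{r-1}$, such that $w_i$ detects $S_i$ but no $S_j$ with $j>i$.

The vectors $\eta_{S_1},\dots,\eta_{S_q}$ are linearly independent. Indeed, if a linear relation among them had its first nonzero coefficient at index $i$, applying $\bigwedge^r(w_i)_*$ would give a contradiction. Therefore $n_r\le2^{r-1}\binom{m+1}r$. Summing over $r$ proves the first inequality of the proposition.

Put $M=m+1$. That inequality implies $2^n\le3^M$, so $2M\ge n\ge k$. It follows that
$$2^n\le\sum_{r=1}^k\frac{(2M)^r}{r!}\le\Big(\frac{2M}k\Big)^k\sum_{r=1}^k\frac{k^r}{r!}\le\Big(\frac{2eM}k\Big)^k .$$
Since $2e<6$, we get $M\ge k2^{n/k}/6$. $\blacksquare$

## Proof of Theorem 2

(a) Consider the program obtained by adding (3). A world $(S,i)$ with $i\ne0$ extends to one probabilistic stable model, with unnormalized weight $p_i$. A world $(S,0)$ extends to $k$ of them, one for each atom $\mathit{Part}(j)$. Their weights sum to
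$$\sum_{j=1}^kq_{j,S\cap B_j}=p_0+\sum_{i\in\{1,\dots,n\}\setminus S}p_i=\ell_S .$$
Each world thus has total weight $2^n$ times its probability. The number of soft formulas is at most $k2^{\lceil n/k\rceil}+n\le3k2^{n/k}$.

(b) In a representation with multiplicity $k$, each number $2^{-n}\ell_S$ is a sum of at most $k$ numbers of the form (1). Apply Proposition 2 with $2^n\gamma_0$ in place of $\gamma_0$. $\blacksquare$

## Proof of Corollary 2

Fix $1\le k\le n$ and an integer $m$ with $0\le m<\frac16k2^{n/k}-1$. Let $\mathcal S$ be the set of $\vec p\in\mathbb R^n$ for which there are positive reals $\gamma_0,\dots,\gamma_m$ such that every $\ell_S$ is a sum of at most $k$ numbers $\gamma_0\prod_i\gamma_i^{e_i}$ with $e_i\in\{0,1\}$. If $\Pi_n(\vec p)$ has a representation with multiplicity $k$ and $m$ ground soft formulas, then $\vec p\in\mathcal S$.

There are finitely many choices of exponents. By the Tarski–Seidenberg theorem, membership in $\mathcal S$ is therefore determined by the signs of finitely many nonzero polynomials with rational coefficients.

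Suppose none of these polynomials vanished at some point of $\mathcal S$. Then $\mathcal S$ would contain a neighborhood of that point, and hence a point with algebraically independent coordinates. This contradicts Proposition 2. So the product of the polynomials vanishes on $\mathcal S$.

Let $Q_n$ be the product of these products over the finitely many pairs $(k,m)$. The admissible vectors form a nonempty open set, so some rational admissible vector is not a zero of $Q_n$. $\blacksquare$

## References

Abhyankar, S. 1956. On the valuations centered in a local domain. *American Journal of Mathematics* 78.

Alon, N., and Solymosi, J. 2021. Rank of matrices with entries from a multiplicative group. arXiv:2109.00618.

Balai, E., and Gelfond, M. 2016. On the relationship between P-log and LP$^{\rm MLN}$. In *Proceedings of IJCAI*.

Balog, A. 1989. On additive representation of integers. *Acta Mathematica Hungarica* 54.

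Baral, C.; Gelfond, M.; and Rushton, J. N. 2009. Probabilistic reasoning with answer sets. *Theory and Practice of Logic Programming* 9(1).

Brüdern, J., and Dietmann, R. 2014. Random Diophantine equations, I. *Advances in Mathematics* 256.

Chakraborty, S.; Fried, D.; Meel, K. S.; and Vardi, M. Y. 2015. From weighted to unweighted model counting. In *Proceedings of IJCAI*.

Eiter, T., and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. *Annals of Mathematics and Artificial Intelligence* 15.

Erdős, P.; Stewart, C. L.; and Tijdeman, R. 1988. Some diophantine equations with many solutions. *Compositio Mathematica* 66.

Evertse, J.-H.; Schlickewei, H. P.; and Schmidt, W. M. 2002. Linear equations in variables which lie in a multiplicative group. *Annals of Mathematics* 155.

Ferraris, P.; Lee, J.; Lifschitz, V.; and Palla, R. 2009. Symmetric splitting in the general theory of stable models. In *Proceedings of IJCAI*.

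Gallagher, P. X. 1970. A large sieve density estimate near $\sigma=1$. *Inventiones Mathematicae* 11.

Hahn, S.; Janhunen, T.; Kaminski, R.; Romero, J.; Rühling, N.; and Schaub, T. 2022. plingo: A system for probabilistic reasoning in clingo based on LP$^{\rm MLN}$. arXiv:2206.11515.

Harper, A. J. 2016. Minor arcs, mean values, and restriction theory for exponential sums over smooth numbers. *Compositio Mathematica* 152.

Jain, S. 2026. Sums of integers with small prime factors. arXiv:2611.21136.

Konyagin, S., and Soundararajan, K. 2007. Two $S$-unit equations with many solutions. *Journal of Number Theory* 124.

Lee, J., and Wang, Y. 2016. Weighted rules under the stable model semantics. In *Proceedings of KR*.

Lee, J., and Yang, Z. 2017. LP$^{\rm MLN}$, weak constraints, and P-log. In *Proceedings of AAAI*. Version with appendix: arXiv:2506.12784.

Roche-Newton, O., and Zhelezov, D. 2014. A bound on the multiplicative energy of a sum set and extremal sum-product problems. arXiv:1410.1156.

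The Stacks Project Authors. *The Stacks Project*, chapter "Commutative Algebra," section "Dimension of fibres."
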